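# Global identification by the logistic quasi-likelihood in multivariate time series with infinitely divisible innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multivariate time series model, a quasi-likelihood has to select the impact matrix of the shocks and, if the model may be noncausal or noninvertible, the location of its roots. We prove that the logistic quasi-likelihood does both, globally, whenever the innovations are symmetric and infinitely divisible. Their volatilities and jump intensities may be random and arbitrarily dependent. Applied to pairwise differences of residuals, the same criterion succeeds for all independent infinitely divisible innovations with a finite mean, including skewed and discrete ones. The only exceptions are Gaussian configurations that no method can identify. We obtain strong consistency for nonlinear location–scale models and for two-sided linear models, and asymptotic normality for the latter under second moments. The key is a new inequality: for every symmetric Lévy process $X_t$, the logistic, Laplace and Student losses of $X_t/\sqrt t$ have nondecreasing expectation. Infinite divisibility cannot be weakened to divisibility of any finite order.

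## 1 Introduction

Multivariate time series models are used to trace the effects of shocks in economics, finance, engineering and neuroscience. Many parametric models for $y_t\in\mathbb R^m$ take one of two forms. The first is the location–scale model
$$y_t=g_t(\theta)+\Sigma_t(\theta)\eta_t,\qquad t\in\mathbb Z,\tag{1}$$
where the vector $g_t(\theta)$ and the invertible matrix $\Sigma_t(\theta)$ are functions of past observations. The second is the two-sided linear model
$$W(L;\theta)y_t=\sum_{k\in\mathbb Z}W_k(\theta)y_{t-k}=\eta_t,\qquad t\in\mathbb Z,\tag{2}$$
which contains the noncausal and noninvertible structural VARMA models. The Gaussian quasi-likelihood cannot detect a rotation of $\eta_t$ in (1), or an all-pass filter in (2).

Building on Wooldridge (2020), Wang, Qiao, Li and Tong (2025) studied the logistic quasi-maximum likelihood estimator (LQMLE) of (1) for $m=1$. Let $F$ be the standard logistic distribution function, and put
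$$\rho(x)=2\log\cosh(x/2),\qquad \rho'=2F-1,\qquad \psi(X)=\mathbb E\{X\rho'(X)\}.$$
Up to a constant, $-\rho$ is the logistic log-density. They singled out identifiability as the main obstacle, and resolved it by assuming that $\eta_t$ is symmetric with $\psi(\eta_t)=1$. They left multivariate models open.

For $m>1$, a product of logistic densities gives the Infomax criterion of Bell and Sejnowski (1995). Its general theory is local: under a stability condition, the true matrix is a local maximizer (Pham and Garat, 1997; Amari, Chen and Cichocki, 1997; see Forré, 2026, for a recent account). Gouriéroux, Monfort and Renne (2017) obtain consistency of pseudo-likelihood estimators under a high-level identification assumption. The global results we know for fixed criteria of this kind restrict the shape or the tails of the innovation law (Benveniste, Goursat and Ruget, 1980; Huang and Pawitan, 2000; Palmer, Kreutz-Delgado and Makeig, 2010).

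Other estimators are globally consistent, at a price. Nonparametric methods treat static models with independent components (Chen and Bickel, 2005; Samworth and Yuan, 2012), although shocks often share volatility (Montiel Olea, Plagborg-Møller and Qian, 2022). Cumulant methods can handle noninvertibility (Velasco, 2023) or dependence (Mesters and Zwiernik, 2024), but they need higher moments and nondegenerate cumulants.

We show that the logistic criterion needs only infinite divisibility. This holds for any shock that is the increment of a Lévy process over the sampling period.

**Example 1.** The normal, logistic, Student and stable laws are infinitely divisible. So are the generalized hyperbolic, gamma, lognormal, Pareto and Gumbel laws, and every compound Poisson law (Steutel and van Harn, 2004). The class thus contains skewed, multimodal, discrete and infinite-variance laws.

This article makes four contributions.

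*First*, we prove that the population criterion is optimized only at the true model, up to the order, signs and dates of the shocks (Theorem 2). The comparison is over all absolutely summable two-sided filters, and it also covers the Laplace and Student quasi-likelihoods. Strong consistency of the LQMLE follows for (1) and (2) (Theorem 3).

*Second*, we prove the inequality for Lévy processes behind this result (Theorem 1). We have not found it in the literature. For Gaussian scale mixtures such comparisons reduce to Jensen's inequality, as in Eskenazis, Nayar and Tkocz (2018). That argument fails for general jump laws, and we use the Brunn–Minkowski inequality in the frequency domain instead.

*Third*, we remove symmetry by working with pairwise differences of residuals, a device familiar from rank regression (Jaeckel, 1972).

*Last*, for (2) we prove asymptotic normality under second moments, without any mixing condition on the volatility (Theorem 4). Nonsingularity of the Hessian is proved, not assumed.

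Three steps of the proofs adapt known ideas. Combining a superadditive scale functional with Hadamard's inequality is due to Pham (2000, 2001). Combining Fourier inversion with the arithmetic–geometric mean inequality follows Haagerup (1981). Applying Brunn–Minkowski to complements of sets follows Milman and Rotem (2014).

Section 2 presents the methodology and results, Section 3 gives applications, and Section 4 concludes. All proofs are in the supplementary material that follows.

**Notations.** A *filter* is a series $G(z)=\sum_kG_kz^k$ of real $m\times m$ matrices with $\sum_k\|G_k\|<\infty$. It is *monomial* if every row and column has exactly one nonzero entry, of the form $\pm z^k$. We write $\ell d(G)=(2\pi)^{-1}\int_{-\pi}^{\pi}\log|\det G(e^{\mathrm i\omega})|\,d\omega$ and $\mathcal F_t=\sigma(y_s:s\le t)$. A *site* is a pair $a=(j,t)$ with $1\le j\le m$ and $t\in\mathbb Z$. Gaussian laws may have variance zero.

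## 2 Methodology

### 2.1 Identifiability

**Assumption 1.** $\mathbb E\|\eta_0\|<\infty$, and one of the following holds.

**(A)** The $\eta_{jt}$ are independent. Each has mean zero and an infinitely divisible law that depends only on $j$.

**(S)** There is a stationary ergodic process $\Lambda_t=(\Lambda_{1t},\dots,\Lambda_{mt})$ of random symmetric infinitely divisible laws. Given $\mathcal G=\sigma(\Lambda_t:t\in\mathbb Z)$, the $\eta_{jt}$ are independent with laws $\Lambda_{jt}$.

For a process $x$, put $x^*=x$ in case (S). In case (A), put $x^*=x-x'$ with $x'$ an independent copy, and let $\mathcal G$ be trivial. Write $\xi=\eta^*$. In both cases the $\xi_a$ are independent, symmetric and infinitely divisible given $\mathcal G$.

We call a finite function $\phi$ a *contrast* if
$$\phi(x)=\int_0^\infty(1-\cos ux)\,\nu(du),\qquad \nu(du)=\frac{du}{u}\int_{(0,\infty)}e^{-\tau u^2}\gamma(d\tau),\tag{3}$$
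for some nonzero measure $\gamma$. The functions $u^{-p}$ and $e^{-bu}$ are completely monotone in $u^2$. Hence $|x|^p$ for $0<p<2$ and $\log(1+x^2/b^2)$ are contrasts. So is
$$\rho(x)=2\sum_{k\ge0}\log\Big\{1+\frac{x^2}{(2k+1)^2\pi^2}\Big\}.$$

**Assumption 2.** For each $j$, the function $s\mapsto\mathbb E\phi(s\xi_{j0})-\log s$ has a finite minimum on $(0,\infty)$, attained only at $s=1$.

**Assumption 3.** There are no two distinct sites $a,b$ such that, almost surely, the conditional laws of $\xi_a$ and $\xi_b$ given $\mathcal G$ are Gaussian and equal. For model (1) and for constant filters, this is required only of sites with the same date.

**Remark 2.1.** Case (S) allows any stationary ergodic exogenous volatility, common to several shocks or not, and likewise any random jump intensities. For $\phi=\rho$, convexity shows that Assumption 2 is the normalization $\psi(\xi_{j0})=1$. It can be met by rescaling whenever $\xi_{j0}$ is not identically zero. In case (A), Assumption 3 allows at most one Gaussian component in (1), and none in (2).

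The first theorem is the probabilistic core of the article.

**Theorem 1.** (i) *Let $X_t$ be a symmetric Lévy process with $\mathbb E|X_1|<\infty$. Let $\phi$ be a contrast for which $\mathbb E\phi(X_t/\sqrt t)$ is finite for all $t>0$. Then this expectation is nondecreasing in $t$. It is strictly increasing unless $X_t$ is Gaussian.*

(ii) *If $X$ and $Y$ are independent, symmetric, infinitely divisible and integrable, then*
$$(\mathbb E|X+Y|)^2\ge(\mathbb E|X|)^2+(\mathbb E|Y|)^2 .$$

Part (ii) is an analogue of the entropy power inequality. Applied to $X-X'$ and $Y-Y'$, it shows that the squared Gini mean difference is superadditive on all integrable infinitely divisible laws.

For a filter $G$, define the population loss
$$K_\phi(G)=\sum_{i=1}^m\mathbb E\phi\big[\{G(L)\xi_0\}_i\big]-\ell d(G)\in(-\infty,\infty].$$

**Theorem 2.** *If Assumptions 1 and 2 hold, then $K_\phi(G)\ge K_\phi(I)$ for every filter $G$. If Assumption 3 also holds, then equality holds if and only if $G$ is monomial.*

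The next result shows that Assumption 3 is necessary for any method, and that infinite divisibility cannot be relaxed to $k$-fold divisibility.

**Proposition 1.** (i) *If Assumption 1 holds and Assumption 3 fails, then $\{G(L)\eta_t\}$ has the same law as $\{\eta_t\}$ for some non-monomial filter $G$. If the two sites have the same date, $G$ can be taken constant.*

(ii) *Let $m=2$ and $k\ge1$. Let the $\eta_{jt}$ be i.i.d., each a sum of $k$ i.i.d. centered uniform variables, with $\psi(\xi_{j0})=1$. With either definition of $\xi$, some constant matrix has smaller loss $K_\rho$ than every scaled permutation matrix.*

### 2.2 Logistic QMLE with Asymptotics

From now on $\phi=\rho$. The parameter space $\Theta$ is compact and contains the true value $\theta_0$. Define residuals and log-Jacobians by
$$e_t(\theta)=\Sigma_t(\theta)^{-1}\{y_t-g_t(\theta)\},\qquad J_t(\theta)=-\log|\det\Sigma_t(\theta)|\qquad\text{in (1)},$$
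$$e_t(\theta)=W(L;\theta)y_t,\qquad J_t(\theta)=\ell d\{W(\cdot;\theta)\}\qquad\text{in (2)}.$$
Let $\tilde e_t$ and $\tilde J_t$ be their versions computed from $y_1,\dots,y_n$. In (1) these use fixed initial values. In (2), unobserved values of $y_s$ are set to zero.

For a sequence $x_t$ and a function $k$, write
$$\langle k(x)\rangle_n=\frac1n\sum_{t=1}^nk(x_t)\ \text{ in case (S)},\qquad \langle k(x)\rangle_n=\frac1{n^2}\sum_{t,s=1}^nk(x_t-x_s)\ \text{ in case (A)}.$$
The estimator is
$$\hat\theta_n\in\arg\max_{\theta\in\Theta}\Big\{\frac1n\sum_{t=1}^n\tilde J_t(\theta)-\sum_{i=1}^m\langle\rho(\tilde e_i(\theta))\rangle_n\Big\}.\tag{4}$$
It is the ordinary LQMLE in case (S), and a pairwise LQMLE in case (A).

**Assumption 4 (model (1)).** The process $\{y_t\}$ is stationary and ergodic, and $\eta_t$ is independent of $\mathcal F_{t-1}$. The functions $g_t,\Sigma_t$ and their computed versions are continuous in $\theta$. Moreover $\mathbb E\sup_\theta|J_0(\theta)|<\infty$, and
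$$\frac1n\sum_{t=1}^n\sup_\theta\{\|\tilde e_t-e_t\|+|\tilde J_t-J_t|\}\to0\quad\text{a.s.}$$

**Assumption 5 (model (2)).** The $W_k$ are continuous, $\sum_k(1+|k|)\sup_\theta\|W_k(\theta)\|<\infty$, and $\det W(z;\theta)\ne0$ for $|z|=1$ and $\theta\in\Theta$. The data are $y_t=W(L;\theta_0)^{-1}\eta_t$.

By Wiener's lemma, this inverse is a filter. Let $\Theta_0$ be the following set of relabellings of the true model.

- In (1), $\theta\in\Theta_0$ if $\Sigma_0(\theta)^{-1}\Sigma_0(\theta_0)$ is a.s. a signed permutation matrix, and $\Sigma_0(\theta)^{-1}\{g_0(\theta_0)-g_0(\theta)\}$ is a.s. zero in case (S), or a.s. constant in case (A).
- In (2), $\theta\in\Theta_0$ if $W(z;\theta)W(z;\theta_0)^{-1}$ is monomial.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, together with Assumption 4 or 5. Then, almost surely, every limit point of $\hat\theta_n$ lies in $\Theta_0$. In particular, $\hat\theta_n\to\theta_0$ a.s. if $\Theta_0=\{\theta_0\}$.*

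**Remark 2.2.** For model (1) with $m=1$, the proof does not use infinite divisibility. The pairwise LQMLE then works for every nondegenerate centered innovation law, so the symmetry assumption of Wang et al. (2025) is not needed. The conditional mean is determined up to a constant multiple of the volatility, the ambiguity discussed by Newey and Steigerwald (1997).

For the limit distribution in (2), we separate the scales of the shocks from the other parameters.

**Assumption 6.** $\theta=(s,\beta)\in(0,\infty)^m\times\mathbb R^d$ and $W(z;\theta)=\operatorname{diag}(s)W^\circ(z;\beta)$. The point $\theta_0$ is interior, $\Theta_0=\{\theta_0\}$, and $\mathbb E\|\eta_0\|^2<\infty$. Near $\theta_0$, the $W_k$ are twice continuously differentiable, and their derivatives satisfy the summability condition of Assumption 5. The derivative of $\theta\mapsto W(\cdot;\theta)$ at $\theta_0$ is injective.

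For $(j,k)\ne(i,0)$, let $D_{ijk}\in\mathbb R^d$ be the coefficient of $z^k$ in the $(i,j)$ entry of $\{\partial W(z;\theta_0)/\partial\beta\}W(z;\theta_0)^{-1}$. Put $D_{ii0}=0$. Let $\zeta_i=\rho'$ in case (S), and $\zeta_i(x)=2\mathbb E\rho'(x-\eta_{i0})$ in case (A). Define
$$\mathbf A_0=\sum_{i,j,k}\Big[\mathbb E\{\rho''(\xi_{i0})\xi_{j,-k}^2\}D_{ijk}D_{ijk}^\top+D_{ijk}D_{ji,-k}^\top\Big],$$
$$\mathbf B_0=\sum_{i,j,k}\Big[\mathbb E\{\zeta_i(\eta_{i0})^2\eta_{j,-k}^2\}D_{ijk}D_{ijk}^\top+\mathbb E\{\zeta_i(\eta_{i0})\eta_{i0}\,\zeta_j(\eta_{j,-k})\eta_{j,-k}\}D_{ijk}D_{ji,-k}^\top\Big].$$

**Theorem 4.** *If Assumptions 1–3, 5 and 6 hold, then $\mathbf A_0$ is positive definite and*
$$\sqrt n(\hat\beta_n-\beta_0)\to_d\mathcal N(0,\mathbf A_0^{-1}\mathbf B_0\mathbf A_0^{-1}).$$

The volatility may have long memory. The proof uses no rate of convergence for the estimated scales.

### 2.3 Testing

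Let $\hat\eta_t=\tilde e_t(\hat\theta_n)$ for $1\le t\le n$, and $\hat\eta_t=0$ otherwise. Form $\hat{\mathbf A}_n$ and $\hat{\mathbf B}_n$ by evaluating $D_{ijk}$ at $\hat\theta_n$ and replacing all expectations by averages of residuals, with $\langle\cdot\rangle_n$ used for moments of $\xi$. Put $\hat{\mathbf V}_n=\hat{\mathbf A}_n^{-1}\hat{\mathbf B}_n\hat{\mathbf A}_n^{-1}$.

**Corollary 1.** *Under the conditions of Theorem 4, $\hat{\mathbf V}_n\to_p\mathbf V=\mathbf A_0^{-1}\mathbf B_0\mathbf A_0^{-1}$. If $R\beta_0=r$ and the $q\times q$ matrix $R\mathbf VR^\top$ is nonsingular, then*
$$n(R\hat\beta_n-r)^\top(R\hat{\mathbf V}_nR^\top)^{-1}(R\hat\beta_n-r)\to_d\chi^2(q).$$

## 3 Applications

### 3.1 Structural VARMA Model

Consider $\Phi(L)y_t=\Psi(L)\Sigma\eta_t$, with matrix polynomials $\Phi,\Psi$ and an invertible impact matrix $\Sigma$. Suppose that $\det\Phi(z)\det\Psi(z)\neq0$ for $|z|=1$ throughout $\Theta$. Roots may lie on either side of the unit circle, and $\Theta$ may contain several root configurations.

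By compactness, $W=\Sigma^{-1}\Psi^{-1}\Phi$ is analytic on a common annulus. Its coefficients and their derivatives therefore decay geometrically, and Assumption 5 holds. Under Assumptions 1–3, the estimator (4) recovers the impulse responses $\Phi^{-1}\Psi\Sigma$, up to the order, signs and dates of the shocks. It needs only a first moment and no prior knowledge of the root configuration.

Now write $\Sigma=\Sigma^\circ\operatorname{diag}(s)^{-1}$, where $\Sigma^\circ$ has unit diagonal. If the parametrization is identified as in Assumption 6 and the shocks have finite variance, Theorem 4 applies to the free entries of $(\Phi,\Psi,\Sigma^\circ)$.

### 3.2 Structural DAR Model

Consider
$$y_t=\Phi y_{t-1}+\Sigma\operatorname{diag}(\sigma_{1t},\dots,\sigma_{mt})\eta_t,\qquad \sigma_{jt}^2=\alpha_{j0}+\sum_{l=1}^m\alpha_{jl}y_{l,t-1}^2.$$
Suppose that $\alpha_{j0}>0$, $\alpha_{jl}\ge0$ and $\det\Sigma\ne0$ on $\Theta$. If the solution is causal, stationary and ergodic, with i.i.d. $\eta_t$ and $\mathbb E\log^+\|y_0\|<\infty$, then Assumption 4 holds. Under Assumptions 1–3, the columns of $\Sigma$ are consistently estimated up to order and scale. This remains true when the $\sigma_{jt}$ are proportional, in which case the Gaussian quasi-likelihood does not identify them.

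## 4 Conclusion and Discussion

For infinitely divisible innovations, the logistic quasi-likelihood recovers the shocks in every case where Assumption 3 shows this to be possible.

Several questions remain. The criterion (4) is not concave, and our results concern its global maximizer, not an algorithm for finding it. We treat dependent volatility and skewness separately. The volatility in case (S) is exogenous, so feedback from past shocks must be modelled through (1), for which we have proved only consistency. Finally, we do not know whether the ordinary LQMLE with an intercept succeeds for all skewed infinitely divisible innovations.

## Supplementary Material

### S.1 Technical lemmas

A symmetric infinitely divisible law has characteristic function $e^{-N(u)^2}$, where
$$N(u)^2=\tfrac12\sigma^2u^2+\tfrac12\int|e^{\mathrm iux}-1|^2\,\Pi(dx)$$
and $\Pi$ is the Lévy measure. Since $|e^{\mathrm i(u+v)x}-1|\le|e^{\mathrm iux}-1|+|e^{\mathrm ivx}-1|$, Minkowski's inequality gives $N(u+v)\le N(u)+N(v)$. The law is Gaussian exactly when $N$ is linear on $[0,\infty)$.

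**Lemma S.1.** *Let $N:[0,\infty)\to[0,\infty)$ be continuous and subadditive, with $N(0)=0$. For $\tau,c>0$, put*
$$I_\tau(c)=\int_0^\infty\big\{1-e^{-c^2N(u/c)^2}\big\}e^{-\tau u^2}\frac{du}u .$$
*If $I_\tau(1)<\infty$, then $I_\tau$ is finite and nondecreasing. It is strictly increasing unless $N$ is linear.*

*Proof.* The function $H(u)=\{N(u)^2+\tau u^2\}^{1/2}$ is subadditive, by Minkowski's inequality. For $r>0$, define
$$\mu(r)=\int_0^{r/\sqrt\tau}\mathbf 1\{H(u)>r\}\frac{du}u,\qquad M(r)=\frac1{r^2}\int_0^rx\mu(x)\,dx .$$
Here $\mu(r)<\infty$, since $H\le r$ near zero. The integrand of $I_\tau(c)$, apart from the factor $1/u$, equals
$$\int_0^\infty2re^{-r^2}\mathbf 1\{\sqrt\tau u\le r<cH(u/c)\}\,dr.$$
Using Tonelli's theorem twice, with $2e^{-r^2}=\int_r^\infty4xe^{-x^2}dx$, we get
$$I_\tau(c)=\int_0^\infty2re^{-r^2}\mu(r/c)\,dr=\int_0^\infty4x^3e^{-x^2}M(x/c)\,dx.\tag{5}$$
As $I_\tau(1)<\infty$, the function $M$ is finite and locally absolutely continuous on $(0,\infty)$.

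We show that $M$ is nonincreasing. Fix $r>0$ and $\lambda\in(0,1)$, and put $R=r/\sqrt\tau$. For $0<b\le R$, consider the compact sets
$$U_b=\{u\in[0,b]:H(\lambda u)\le\lambda r\},\qquad V_b=\{u\in[0,b]:H((1-\lambda)u)\le(1-\lambda)r\},$$
and $C_b=\{u\in[0,b]:H(u)\le r\}$. All three contain zero. Subadditivity gives $\lambda U_b+(1-\lambda)V_b\subset C_b$. The one-dimensional Brunn–Minkowski inequality states that $|A+B|\ge|A|+|B|$ for nonempty compact sets $A,B\subset\mathbb R$. Hence
$$b-|C_b|\le\lambda(b-|U_b|)+(1-\lambda)(b-|V_b|).$$
For $0<u\le R$ we have $u^{-1}=R^{-1}+\int_u^Rb^{-2}db$. Integrate the last inequality against $b^{-2}db$ on $(0,R)$, and add $R^{-1}$ times the case $b=R$. Since $du/u$ is scale invariant, the result is
$$\mu(r)\le\lambda\mu(\lambda r)+(1-\lambda)\mu((1-\lambda)r).$$
Integrating over $\lambda\in(0,1)$ gives $\mu(r)\le2M(r)$. Therefore
$$M'(r)=\{\mu(r)-2M(r)\}/r\le0\quad\text{a.e.}$$
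By (5), $I_\tau$ is nondecreasing. It is finite because $x^2M(x)$ is bounded near zero and $M$ is bounded at infinity.

Suppose now that $I_\tau(c_1)=I_\tau(c_2)$ with $c_1<c_2$. Then $M(x/c_1)=M(x/c_2)$ for all $x$. Being monotone, $M$ is constant, and so is $I_\tau$.

For $u,v>0$, subadditivity gives $N(u)\le\lfloor u/v\rfloor N(v)+\sup_{[0,v]}N$. It follows that
$$\sigma:=\sup_{u>0}N(u)/u=\lim_{v\downarrow0}N(v)/v\in[0,\infty].$$
Letting $c\to\infty$, Fatou's lemma yields
$$I_\tau(1)\ge\int_0^\infty(1-e^{-\sigma^2u^2})e^{-\tau u^2}\frac{du}u.$$
Thus $\sigma<\infty$. Since $N(u)\le\sigma u$, this inequality forces $N(u)=\sigma u$ for all $u$. ∎

If $e^{-N^2}$ is the characteristic function of an integrable variable $X$, then $I_\tau(1)\le C_\tau\mathbb E|X|<\infty$. This follows from $e^{-\tau u^2}/u\le C/u^2$ and $\int_0^\infty(1-\cos ux)u^{-2}du=\pi|x|/2$.

**Lemma S.2.** *Let $\xi_a$ be countably many variables with $\sup_a\mathbb E|\xi_a|<\infty$. Suppose that, given $\mathcal G$, they are independent, symmetric and infinitely divisible. Let $p_a,x_a>0$ satisfy $\sum p_a=1$ and $\sum\sqrt{p_a}x_a<\infty$. Then, for every contrast $\phi$,*
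$$\mathbb E\phi\Big(\sum_a\sqrt{p_a}\,x_a\xi_a\Big)\ge\sum_ap_a\mathbb E\phi(x_a\xi_a).$$
*If there are at least two terms, and the two sides are finite and equal, then all the $x_a\xi_a$ a.s. have the same conditional law, and it is Gaussian.*

*Proof.* Let $e^{-N_a^2}$ be the conditional characteristic function of $x_a\xi_a$. Put
$$T_a(u)=N_a(\sqrt{p_a}u)^2/p_a,\qquad I_a(c)=\int\big\{1-e^{-c^2N_a(u/c)^2}\big\}\,\nu(du).$$
By (3) and conditional independence, the left side equals
$$\mathbb E\int\big(1-e^{-\sum p_aT_a}\big)d\nu=\sum_ap_a\mathbb EI_a(p_a^{-1/2})+\mathbb E\int\Big(\sum_ap_ae^{-T_a}-e^{-\sum p_aT_a}\Big)d\nu.\tag{6}$$
The last integrand is nonnegative by convexity. Integrating Lemma S.1 against $\gamma$ gives $I_a(p_a^{-1/2})\ge I_a(1)$, and $\mathbb EI_a(1)=\mathbb E\phi(x_a\xi_a)$. This proves the inequality.

With at least two terms, every $p_a<1$. Equality then forces each $N_a$ to be a.s. linear, by Lemma S.1, so that $T_a=N_a^2$. It also forces the last integrand in (6) to vanish a.e., so all the $N_a$ coincide. ∎

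**Lemma S.3.** *Suppose that Assumptions 1–3 hold with $\phi=\rho$, and that $\mathbb E\|\eta_0\|^2<\infty$. For distinct sites $a,b$, put $\kappa_{ab}=\mathbb E\{\rho''(\xi_a)\xi_b^2\}$. Then $\kappa_{ab}\kappa_{ba}>1$.*

*Proof.* Let $\ell_a=\mathbb E\rho(\xi_a)$, $x=e^{\ell_a-\ell_b}$ and
$$\Gamma(q)=\mathbb E\rho(\sqrt{1-q}\,\xi_a+\sqrt q\,x\xi_b).$$
The function $\rho''$ is bounded and continuous, $\xi_b$ is conditionally symmetric, and $\psi(\xi_a)=1$. Taylor's formula therefore gives
$$\Gamma(q)=\ell_a+\tfrac q2(x^2\kappa_{ab}-1)+o(q).$$
By Lemma S.2, $\Gamma(q)\ge(1-q)\ell_a+q\mathbb E\rho(x\xi_b)$. By Assumption 2, $\mathbb E\rho(x\xi_b)\ge\ell_b+\log x=\ell_a$, strictly if $x\neq1$. Thus $x^2\kappa_{ab}\ge1$, and likewise $x^{-2}\kappa_{ba}\ge1$. Both inequalities are strict if $x\ne1$.

Let $x=1$. It suffices to show, possibly after exchanging $a$ and $b$, that $\Gamma(q)\ge\ell_a+\delta q$ for some $\delta>0$ and all $q\le1/2$.

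If $\xi_b$ is not a.s. conditionally Gaussian, then (6) and Lemma S.1 give this with $\delta=\mathbb E\{I_b(\sqrt2)-I_b(1)\}>0$. The case of $\xi_a$ is symmetric.

If both are conditionally Gaussian, then $T_a=N_a^2$ and $T_b=N_b^2$ do not depend on $q$. The last integrand in (6) is concave in $q$ and vanishes at $q=0$. For $q\le1/2$ it is therefore at least $2q$ times its value at $1/2$. So we may take
$$\delta=\mathbb E\int\big(e^{-N_a^2/2}-e^{-N_b^2/2}\big)^2d\nu,$$
which is positive by Assumption 3. ∎

**Lemma S.4.** *Let $Z_t$ be stationary and ergodic in a Polish space, with marginal law $P$. Let $k(z,z',\theta)$ be continuous, with $\theta$ in a compact set. Put $k_n(\theta)=n^{-2}\sum_{t,s\le n}k(Z_t,Z_s,\theta)$ and $\bar k(\theta)=\iint k(z,z',\theta)\,dP\,dP$. Almost surely, the following hold along every subsequence and for all $\theta_n\to\theta$.*

(i) *If $k\ge0$, then $\liminf k_n(\theta_n)\ge\bar k(\theta)$.*

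(ii) *If $|k|\le b(z)+b(z')$ with $\mathbb Eb(Z_0)<\infty$, then $k_n(\theta_n)\to\bar k(\theta)$.*

*Proof.* By the ergodic theorem, the empirical laws $P_n$ converge weakly to $P$ a.s. Hence $P_n\otimes P_n\otimes\delta_{\theta_n}\to P\otimes P\otimes\delta_\theta$ weakly, and (i) is the portmanteau theorem. For (ii), the ergodic theorem applied to $b\mathbf 1\{b>l\}$, $l=1,2,\dots$, supplies uniform integrability. ∎

### S.2 Proofs of the main results

**Proof of Theorem 1.** The characteristic function of $X_t/\sqrt t$ is $\exp\{-c^2N(u/c)^2\}$ with $c=\sqrt t$. Thus $\mathbb E\phi(X_t/\sqrt t)=\int I_\tau(\sqrt t)\,\gamma(d\tau)$, and (i) follows from Lemma S.1.

For (ii), we may assume that neither variable is identically zero. Apply Lemma S.2 with $\phi(x)=|x|$, weights $p_1,p_2$ proportional to $(\mathbb E|X|)^2$ and $(\mathbb E|Y|)^2$, and $x_a=p_a^{-1/2}$. ∎

**Proof of Theorem 2.** If a row of $G$ vanishes, then $K_\phi(G)=\infty$. Otherwise put $\ell_j=\mathbb E\phi(\xi_{j0})$ and
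$$r_i^2=\sum_{j,k}G_{k,ij}^2e^{2\ell_j},\qquad p_{ijk}=G_{k,ij}^2e^{2\ell_j}/r_i^2,\qquad x_{ij}=r_ie^{-\ell_j}.$$
Then $|G_{k,ij}|=\sqrt{p_{ijk}}\,x_{ij}$. The signs of the coefficients do not affect the law of a row, by conditional symmetry. Lemma S.2, stationarity and Assumption 2 give
$$\mathbb E\phi[\{G(L)\xi_0\}_i]\ge\sum_{j,k}p_{ijk}\mathbb E\phi(x_{ij}\xi_{j0})\ge\sum_{j,k}p_{ijk}(\ell_j+\log x_{ij})=\log r_i.\tag{7}$$

Apply Hadamard's inequality to the rows of $G(e^{\mathrm i\omega})\operatorname{diag}(e^{\ell_j})$. Then use Jensen's inequality in $\omega$ and Parseval's identity. This gives
$$\ell d(G)+\sum_j\ell_j\le\sum_i\log r_i.$$
Together with (7), we get $K_\phi(G)\ge\sum_j\ell_j=K_\phi(I)$.

If equality holds, then both inequalities in (7) are equalities for every $i$. The second gives $x_{ij}=1$ whenever $p_{ijk}>0$. If row $i$ had two nonzero coefficients, the first and Lemma S.2 would contradict Assumption 3. So each row has one nonzero coefficient, and it has modulus one. Since $\ell d(G)>-\infty$, these coefficients lie in distinct columns, and $G$ is monomial. The converse follows from symmetry and stationarity. ∎

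**Proof of Proposition 1.** (i) Suppose that Assumption 3 fails for $(j,t)$ and $(j',t-l)$. By stationarity it fails for every $t$.

If $j\ne j'$, rotate each pair $(\eta_{jt},\eta_{j',t-l})$ by $\pi/4$. If $j=j'$, then $l\neq0$. Given $\mathcal G$, the variables $\eta_{jt}$ are then i.i.d. Gaussian along each residue class modulo $l$. Apply the all-pass filter $(z^l-\frac12)/(1-\frac12z^l)$ to this coordinate. Both operations preserve the conditional law of $\{\eta_t\}$.

(ii) In either case $\xi_{10}=S+U$, where $U$ is uniform on some interval $(-b,b)$ and $S$ is a sum of independent copies of $U$, possibly empty. Let $U^\circ$ be independent of $S$, with density proportional to $b^2-x^2$ on $(-b,b)$. Integration by parts gives
$$1=\psi(\xi_{10})=\operatorname{var}(\xi_{10})\,\mathbb E\rho''(S+U^\circ).$$
The function $x\mapsto\mathbb E\rho''(S+x)$ is even, log-concave, analytic and nonconstant, so it decreases strictly in $|x|$. Also, $|U^\circ|$ is strictly stochastically smaller than $|U|$. Hence $\kappa=\operatorname{var}(\xi_{10})\mathbb E\rho''(\xi_{10})<1$.

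For the matrix $G$ with rows $(1,\epsilon)$ and $(-\epsilon,1)$, we get
$$K_\rho(G)-K_\rho(I)=(\kappa-1)\epsilon^2+o(\epsilon^2),$$
which is negative for small $\epsilon\neq0$. By convexity of $\rho$, the identity minimizes $K_\rho$ among scaled permutation matrices. ∎

**Proof of Theorem 3.** *Step 1: unobserved values.* In (2), put $w_l=\sum_{|k|\ge l}\sup_\theta\|W_k\|$. This sequence is summable, and
$$\sum_{t=1}^n\sup_\theta\|\tilde e_t-e_t\|\le\sum_{l\ge1}w_l(\|y_{1-l}\|+\|y_{n+l}\|).$$
The right side is a fixed finite variable plus a stationary integrable sequence, so it is $o(n)$ a.s. In (1), the corresponding statement is part of Assumption 4. Since $\rho$ is Lipschitz, removing the tildes changes the criterion in (4) by $o(1)$, uniformly in $\theta$.

*Step 2: passage to the limit.* Let
$$Q(\theta)=\sum_i\mathbb E\rho\{e^*_{i0}(\theta)\}-\mathbb EJ_0(\theta).$$
The process $(e_t(\cdot),J_t(\cdot))$ is stationary and ergodic in $C(\Theta;\mathbb R^{m+1})$. In case (S) of model (2), this holds because $\{\eta_t\}$ is a factor of the product of $\{\Lambda_t\}$ with an i.i.d. sequence.

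Apply Lemma S.4(i) to the $\rho$-terms at $\hat\theta_n$. Apply Lemma S.4(ii) to the Jacobian terms, and to the $\rho$-terms at $\theta_0$. Almost surely, every limit point $\theta$ of $\hat\theta_n$ then satisfies $Q(\theta)\le Q(\theta_0)<\infty$.

*Step 3: model (2).* Here $Q(\theta)-Q(\theta_0)=K_\rho(G)-K_\rho(I)$ with $G=W(\cdot;\theta)W(\cdot;\theta_0)^{-1}$. Theorem 2 gives $\theta\in\Theta_0$.

*Step 4: model (1).* Write $e_0(\theta)=G\eta_0+w$, where
$$G=\Sigma_0(\theta)^{-1}\Sigma_0(\theta_0),\qquad w=\Sigma_0(\theta)^{-1}\{g_0(\theta_0)-g_0(\theta)\}$$
are $\mathcal F_{-1}$-measurable. Let $\xi$ be a copy of $\xi_0$ independent of $G$. We claim that
$$\mathbb E\rho\{e^*_{i0}(\theta)\}\ge\mathbb E\rho\{(G\xi)_i\}.\tag{8}$$
In case (S), this follows from symmetry and strict convexity. Equality with finite values requires $w_i=0$ a.s.

In case (A), let $\varphi_u=\mathbb E(e^{\mathrm iue_{i0}(\theta)}\mid\mathcal F_{-1})$. By (3), the two sides of (8) are
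$$\int(1-|\mathbb E\varphi_u|^2)\,d\nu\qquad\text{and}\qquad\int(1-\mathbb E|\varphi_u|^2)\,d\nu.$$
This proves (8). Equality with finite values makes $\varphi_u$ nonrandom for a.e. $u$. The conditional law of $e_{i0}(\theta)$ is then nonrandom, and so is its mean $w_i$.

Consequently
$$0\ge Q(\theta)-Q(\theta_0)\ge\mathbb EK_\rho(G)-K_\rho(I)\ge0,$$
where $K_\rho$ is evaluated at the realized constant matrix $G$. Equality holds throughout, and Theorem 2 gives $\theta\in\Theta_0$. ∎

**Proof of Theorem 4.** *Step 1: reparametrization.* Near $\theta_0$, write
$$W(z;\theta)W(z;\theta_0)^{-1}=\operatorname{diag}(v)\,C(z;\beta),\qquad C_{0,ii}(\beta)\equiv1 .$$
Each $v_i$ is $s_i$ times a smooth positive function of $\beta$. So $(s,\beta)\mapsto(v,\beta)$ is a local diffeomorphism that leaves $\beta$ unchanged. We have $C(z;\beta_0)=I$ and $\partial C_{k,ij}(\beta_0)/\partial\beta=D_{ijk}$. The $D_{ijk}$ are absolutely summable. They span $\mathbb R^d$, by the injectivity in Assumption 6.

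With $\varepsilon_t(\beta)=C(L;\beta)\eta_t$, the negative of the untruncated criterion is, up to a constant,
$$Q_n(v,\beta)=\sum_i\langle\rho(v_i\varepsilon_i(\beta))\rangle_n-\sum_i\log v_i-\ell d\{C(\cdot;\beta)\}.$$
By Theorem 3, $\hat v\to(1,\dots,1)$ and $\hat\beta_n\to\beta_0$.

The truncation errors of $e_t$ and its derivative, maximized near $\theta_0$, have $L^2$ norms whose sum over $1\le t\le n$ is bounded in $n$. Since $\rho'$ and $\rho''$ are bounded, the Cauchy–Schwarz inequality shows that truncation changes the gradient by $O_p(n^{-1})$, uniformly near $\theta_0$. The first-order condition therefore gives
$$O_p(n^{-1})=\partial_\beta Q_n(\hat v,\beta_0)+H_n(\hat\beta_n-\beta_0),\tag{9}$$
where $H_n$ is the average of $\partial_\beta^2Q_n(\hat v,\cdot)$ along the segment from $\beta_0$ to $\hat\beta_n$.

*Step 2: the Hessian.* Apply Lemma S.4(ii) to $\varepsilon_t(\cdot)$ as an element of a space of $C^2$ functions. It shows that $H_n$ converges to the population Hessian at the true value.

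In that Hessian, any product in which the $\xi$ at some site enters only through an odd function has mean zero. This removes the cross terms and, since $C_{0,ii}\equiv1$, the terms with second derivatives of $\varepsilon$. The term $-\ell d(C)$ contributes $\sum D_{ijk}D_{ji,-k}^\top$. Thus $H_n\to\mathbf A_0$.

Group $(i,j,k)$ with $(j,i,-k)$. The quadratic form $x^\top\mathbf A_0x$ becomes a sum of terms
$$\kappa_{ab}d_1^2+2d_1d_2+\kappa_{ba}d_2^2,\qquad d_1=x^\top D_{ijk},\quad d_2=x^\top D_{ji,-k},$$
with $a=(i,0)$ and $b=(j,-k)$. By Lemma S.3 and the spanning property, $\mathbf A_0$ is positive definite.

*Step 3: a moment bound.* For a bounded odd function $\chi$ and $(j,k)\ne(i,0)$, let
$$S_{ijk}(\chi)=\langle\chi(\eta_{i,\cdot})\,\eta_{j,\cdot-k}\rangle_n.$$
Put $\bar\chi=\chi$ in case (S), and $\bar\chi(x)=2\mathbb E\chi(x-\eta_{i0})$ in case (A). We claim that
$$S_{ijk}(\chi)=\frac1n\sum_t\bar\chi(\eta_{it})\eta_{j,t-k}+\Delta_n,\qquad\|\Delta_n\|_2\le\frac{c\|\chi\|_\infty}n,\tag{10}$$
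with $c$ independent of $k$. In case (S), $\Delta_n=0$.

In case (A), oddness of $\chi$ gives
$$\Delta_n=\frac2{n^2}\sum_{t,s}h(\eta_{it},\eta_{is})\eta_{j,t-k},\qquad h(x,y)=\chi(x-y)-\tfrac12\bar\chi(x).$$
Here $\mathbb Eh(x,\eta_{i0})=0$ for every $x$. The product of the terms $(t,s)$ and $(t',s')$ has mean zero unless each of the sites $(i,s)$, $(i,s')$ and $(j,t-k)$ occurs in it at least twice. This leaves two possibilities:

- $s,s'\in\{t,t-k,t',t'-k\}$;
- $s=s'$ and $t'\in\{t,t-k\}$.

There are at most $18n^2$ such quadruples, and each contributes at most a constant times $\|\chi\|_\infty^2$. This proves (10).

The summands of the leading term in (10) involve distinct pairs of sites. Each factor has conditional mean zero given $\mathcal G$, so the summands are orthogonal. Hence $\|S_{ijk}(\chi)\|_2\le c'\|\chi\|_\infty n^{-1/2}$, uniformly in $k$.

*Step 4: the score.* Let $\chi_v(x)=v\rho'(vx)$. The derivative of $\ell d(C)$ at $\beta_0$ is $\sum_iD_{ii0}=0$, so
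$$\partial_\beta Q_n(v,\beta_0)=\sum D_{ijk}S_{ijk}(\chi_{v_i}).$$
The functions $\partial_v\chi_v(x)=\rho'(vx)+vx\rho''(vx)$ are odd and uniformly bounded. Integrating in $v$ and using Step 3, we get
$$\mathbb E\sup_{|v-1|\le\epsilon}\sqrt n\,|S_{ijk}(\chi_v)-S_{ijk}(\chi_1)|\le c''\epsilon .$$
Consistency of $\hat v$ and (10) now give
$$\sqrt n\,\partial_\beta Q_n(\hat v,\beta_0)=\sum_{i,j,k}D_{ijk}\,n^{-1/2}\sum_t\zeta_i(\eta_{it})\eta_{j,t-k}+o_p(1).$$

The terms with $|k|>l$ have $L^2$ norm $O(\sum_{|k|>l}\|D_{ijk}\|)$, uniformly in $n$. In the remaining terms, index each product by the later of its two dates. This changes the sum by $o_p(1)$. It produces stationary, ergodic, square-integrable martingale differences for the filtration $\mathcal G\vee\sigma(\eta_s:s\le t)$. Their normalized sum is asymptotically normal (Billingsley, 1961).

Two products are correlated only if they involve the same pair of sites. Letting $l\to\infty$ therefore gives the covariance $\mathbf B_0$. The theorem follows from (9). ∎

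**Proof of Corollary 1.** Inversion of filters is continuous, so the estimated $D_{ijk}$ converge in $\ell^1$. We also have $n^{-1}\sum_t\|\hat\eta_t-\eta_t\|^2\to_p0$, and the estimated $\zeta_i$ converge uniformly.

Each estimated moment is an average of a bounded Lipschitz factor times a product of two residual coordinates, or of their differences. For fixed $k$ it is consistent, by Lemma S.4 and uniform integrability. Uniformly in $k$, it is bounded by a constant times $n^{-1}\sum_t\|\hat\eta_t\|^2=O_p(1)$. Hence $\hat{\mathbf A}_n\to_p\mathbf A_0$ and $\hat{\mathbf B}_n\to_p\mathbf B_0$. Theorem 4 and Slutsky's lemma complete the proof. ∎
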